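\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}{{\rm d}}

\title{\bf Monotonicity of Spectral Rigidity in the Circular Ensembles and in Isotropic Disordered Wires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a comparison inequality which orders the circular $\beta$-ensembles by their rigidity. For every matrix size, the mean of any continuous, translation invariant, submodular function of the ordered levels is non-increasing in $\beta$, from uncorrelated levels at $\beta=0$ to the perfect lattice at $\beta=\infty$. This class of statistics contains all convex functions of a level distance or of the number of levels in an interval, and the maximal deviation from a lattice. In particular, the number variance and the hole probability are monotone in $\beta$ at every interval length. For local statistics of polynomial growth the inequality passes to the Sine$_\beta$ process, which is the bulk limit of the Gaussian ensembles. The proof rests on an exact identity for the levels of two systems joined by a scatterer. This identity also shows that the same statistics are non-decreasing in the disorder in the isotropic (DMPK) model of a closed wire, for any number of channels, in the orthogonal and unitary symmetry classes.
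\end{abstract}

\section{Introduction}

Spectra are routinely ranked by their rigidity. Uncorrelated levels come first, then the orthogonal, unitary and symplectic ensembles, and finally a lattice of equally spaced levels. In Dyson's Coulomb gas \cite{dyson} these are the inverse temperatures $\beta=0,1,2,4,\infty$ of a single system. Andersen, Jackson and Pedersen \cite{ajp} explained the contrast between the two ends of this list through the displacements of the ordered levels. Uncorrelated levels have a quadratic normal mode spectrum and resemble a gas. Random matrix levels, treated in the harmonic approximation, have a linear one and resemble an elastic solid.

In the harmonic approximation the displacements are Gaussian with covariance proportional to $1/\beta$, so the ranking is immediate. For the exact distribution it is a correlation inequality, and it does not follow from the convexity of the energy alone. For example, give the point $(x,y)$ of the unit disc the convex energy $|y|$. The variance of $x$ then rises from $1/4$ to $1/3$ as the system is cooled.

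For general $\beta$, the evidence for the ranking comes mainly from asymptotic regimes. These include large gaps \cite{vvgap}, overcrowded intervals \cite{hv} and the limit $\beta\to0$ \cite{ad}. There are also bounds at fixed $\beta$ on the number variance \cite{nv} and, through log-concavity, on individual spacings \cite{johnston}. The closest exact comparison known to us is the stochastic ordering in $\beta$ of suitably rescaled largest eigenvalues \cite{bas}, which concerns the position of the spectral edge. We know of no earlier proof that the number variance of a given interval, or the variance of a spacing, is monotone in $\beta$.

The purpose of this paper is to prove the ranking exactly for the circular ensembles and their large-$N$ limit. The right class of statistics is suggested by the force matrix of ref.~\cite{ajp}. Apart from the confining term, its off-diagonal elements have one sign and its rows sum to zero. We consider all statistics whose Hessian has this structure, that is, the structure of a network of springs. Such functions are called L-convex in optimisation theory \cite{murota}, and multimodular when written in terms of spacings \cite{hajek1}.

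Our inequality is an analogue of Slepian's comparison theorem for Gaussian vectors \cite{slepian,muller}. Like that theorem, it comes from a second-order operator which has no drift, no diagonal terms, and off-diagonal terms of one sign. Here the operator is the Casimir operator of the group of transfer matrices. We reach the Coulomb gas through the matrix model of Killip and Nenciu \cite{kn}. The martingale property of the Pr\"ufer phases \cite{ks} and their description in hyperbolic geometry \cite{vv} are antecedents of the argument. For a single interval in the infinite system, Hajek's comparison of diffusions \cite{hajek2} suggests a different route through ref.~\cite{vv}. Our method treats all levels jointly. It also works for any number of channels, and so gives a second monotonicity theorem for disordered wires.

\section{Elastic Statistics for the Circular Ensembles}

Let $N\geq2$. We write $N$ points on the unit circle as $e^{2\pi i x_j/N}$, where
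\begin{equation}
 \cdots\leq x_0\leq x_1\leq x_2\leq\cdots\ ,\qquad x_{j+N}=x_j+N\ .
\end{equation}
Denote the set of such sequences by ${\cal A}_N$, with coordinates $x_1,\ldots,x_N$. Modulo a common translation, ${\cal A}_N$ is the compact simplex of $N$ spacings with sum $N$. The circular $\beta$-ensemble is invariant under rotations, and on this simplex it has the density
\begin{equation}
\label{density}
 P_{N\beta}=C_{N\beta}\,e^{-\beta W}\ ,\qquad
 W=-\sum_{1\leq j<l\leq N}\ln\sin\frac{\pi(x_l-x_j)}{N}\ .
\end{equation}
Averages are written $\langle\,\cdot\,\rangle_{N\beta}$. The case $\beta=0$ describes independent uniform points. The energy $W$ is strictly convex on the simplex and invariant under the relabelling $x_j\to x_{j+1}$. Its unique minimum is therefore the lattice $x^0_j=j$, which we take as the ensemble for $\beta=\infty$.

Let $x\vee x'$ and $x\wedge x'$ be the componentwise maximum and minimum. Both operations preserve ${\cal A}_N$. We call a continuous function $F:{\cal A}_N\to{\mathbb R}$ \emph{elastic} if it is unchanged by a common translation of all levels and is submodular,
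\begin{equation}
\label{submod}
 F(x\vee x')+F(x\wedge x')\leq F(x)+F(x')\ .
\end{equation}
A smooth elastic function satisfies
\begin{equation}
\label{springs}
 \partial_j\partial_lF\leq0\quad(j\neq l)\ ,\qquad
 \sum_{l=1}^N\partial_j\partial_lF=0\ .
\end{equation}

\begin{theorem}
\label{main}
Let $N\geq2$ and let $F$ be elastic. Then $\langle F\rangle_{N\beta}$ is non-increasing in $\beta\in[0,\infty]$. It is strictly decreasing unless $F$ is an affine function of the spacings.
\end{theorem}

We prove this in sections 3 and 4. The derivative of $\langle F\rangle_{N\beta}$ is minus the covariance of $F$ and $W$, so every elastic statistic has non-negative covariance with the Coulomb energy.

To produce examples, note that $(a,b)\mapsto\phi(a-b)$ is submodular whenever $\phi:{\mathbb R}\to{\mathbb R}$ is convex. Indeed, if $a\geq a'$ and $b\leq b'$, the numbers $a-b'$ and $a'-b$ lie between $a'-b'$ and $a-b$ and have the same sum.

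\medskip\noindent
(a) \emph{Level distances.} The function $\phi(x_{j+m}-x_j)$ is elastic for every convex $\phi$. Thus all spacing distributions decrease in convex order, and the mean of every convex pair energy is non-increasing.

This can be expressed through the exact normal modes. The covariance matrix of the displacements $x_j-j$, measured from their centre of mass, is circulant. Let $\omega_k$ be its eigenvalue for the plane wave $e^{2\pi ijk/N}$. Then
\begin{equation}
\label{modes}
 {\rm Var}(x_{j+m}-x_j)=\frac4N\sum_{k=1}^{N-1}\omega_k\sin^2\frac{\pi km}{N}\ .
\end{equation}
For $0<m<N$ each of these sums is strictly decreasing in $\beta$. Summation over $m$ shows that $\sum_k\omega_k$ is strictly decreasing as well.

\medskip\noindent
(b) \emph{Counting statistics.} The staircase $h_x(y)=\max\{j:x_j\leq y\}$ satisfies $h_{x\vee x'}=h_x\wedge h_{x'}$ and $h_{x\wedge x'}=h_x\vee h_{x'}$. Let $H:{\mathbb Z}^m\to{\mathbb R}$ be submodular and unchanged by a common shift of its arguments. For any $y_1,\ldots,y_m$ the function
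\begin{equation}
\label{stair}
 F(x)=\frac1N\int_0^N\rd c\ H\bigl(h_x(c+y_1),\ldots,h_x(c+y_m)\bigr)
\end{equation}
is then elastic. It is continuous by dominated convergence, and translation invariant because the integrand has period $N$.

In particular, let ${\cal N}(L)$ be the number of levels in an interval of length $L$. Then $\langle\phi({\cal N}(L))\rangle_{N\beta}$ is non-increasing for every convex $\phi$. The choices $\phi(s)=(s-L)^2$ and $\phi(s)=(1-s)_+$ give the number variance $\Sigma^2_{N\beta}(L)$ and the hole probability. For $0<L<N$ their values at $\beta=0$ and $\beta=\infty$ differ, so both are strictly decreasing.

Bounds for a solvable ensemble now extend to all colder ones. For $\beta=2$ the count is distributed as a sum of independent Bernoulli variables \cite{hkpv}. Bennett's inequality therefore gives, for all $\beta\geq2$, $0<L<N$ and real $s$,
\begin{equation}
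 \ln\bigl\langle e^{s({\cal N}(L)-L)}\bigr\rangle_{N\beta}
 \leq\Sigma^2_{N2}(L)\,\bigl(e^{|s|}-1-|s|\bigr)\ .
\end{equation}

\noindent
(c) \emph{Maximal deviation.} Put $a(x)=\max_j(x_j-j)$ and $b(x)=\min_j(x_j-j)$. Then $(a-b)/2$ is the uniform distance from the spectrum to the nearest translate of the lattice. If $\phi$ is convex and non-decreasing, $\phi(a-b)$ is elastic. This follows from the observation preceding (a) and from
\begin{align*}
 a(x\vee x')&=a(x)\vee a(x')\ ,& b(x\vee x')&\geq b(x)\vee b(x')\ ,\\
 a(x\wedge x')&\leq a(x)\wedge a(x')\ ,& b(x\wedge x')&=b(x)\wedge b(x')\ .
\end{align*}

\medskip
Two reductions will be used in the proofs. First, every elastic $F$ is a uniform limit of smooth elastic functions. To see this, put
\begin{equation}
\label{smooth}
 F_\varepsilon(x)=\int\rd^Ny\ \rho_\varepsilon(y)\,
 F\bigl((1-\varepsilon)x+\varepsilon x^0+y\bigr)\ ,
\end{equation}
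where $\rho_\varepsilon$ is a smooth probability density supported on $|y_j|<\varepsilon/4$, and $y$ is extended periodically. The argument of $F$ has spacings of at least $\varepsilon/2$, so $F_\varepsilon$ is smooth in a neighbourhood of ${\cal A}_N$. It is elastic because the substitution commutes with $\vee$ and $\wedge$ and takes translations to translations. It converges uniformly to $F$ because the simplex is compact. By (\ref{springs}) its Hessian is positive semi-definite, so every elastic function is convex.

Second, let $\bar F$ be the average of $F$ over the $N$ relabellings $x_j\to x_{j+m}$, $0\leq m<N$. Then $\bar F$ is elastic, has the same mean as $F$, and depends only on the unlabelled points on the circle. For any other random spectrum, the mean of $F$ will be understood as the expectation of $\bar F$.

\section{The Levels of Two Coupled Systems}

Consider a contact with $n$ channels. A vector $u\in{\mathbb C}^{2n}$ lists the amplitudes of the waves moving in the two directions. Its current is $u^*Ju$, where $J={\rm diag}(I,-I)$. We treat two symmetry classes together.

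In the \emph{unitary class}, the group of transfer matrices is $G=\{g:g^*Jg=J\}$. In the \emph{orthogonal class}, $G$ is the subgroup which commutes with time reversal, ${\cal T}(v,w)=(\bar w,\bar v)$. This subgroup is $Sp(2n,{\mathbb R})$, acting on the real space of vectors fixed by ${\cal T}$ with the symplectic form $iu^*Ju'$. In both classes $G$ is connected and unimodular. Its block diagonal elements form a compact subgroup $K$.

A \emph{plane} is an $n$-dimensional subspace on which the form $u^*Ju'$ vanishes. In the orthogonal class we also require invariance under ${\cal T}$. The planes are precisely the column spaces of the matrices
\begin{equation}
 V_A=\begin{pmatrix}A\\ I\end{pmatrix}\ ,\qquad\mbox{or equally of}\qquad
 \hat V_B=\begin{pmatrix}I\\ B\end{pmatrix}\ ,
\end{equation}
where $A$ and $B$ are unitary, and also symmetric in the orthogonal class. The group $G$ maps planes to planes. It is transitive on ordered pairs of complementary planes, as one sees by choosing dual bases in the two planes.

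A \emph{reflector} is a real analytic, $2\pi$-periodic family $A(\theta)$ of such matrices whose time delay $Q_A=-iA^*A'$ is positive definite. Primes will now denote $\partial/\partial\theta$. For reflectors $A$ and $B$ we have
\begin{equation}
\label{flux}
 V_A^*JV_A=\hat V_B^*J\hat V_B=0\ ,\qquad
 V_A^*JV_A'=iQ_A\ ,\qquad \hat V_B^*J\hat V_B'=-iQ_B\ .
\end{equation}
For $g\in G$ write $gV_A=V_{A_g}C$, with $C(\theta)$ invertible. Then (\ref{flux}) gives $Q_A=C^*Q_{A_g}C$, so $A_g$ is again a reflector. In the same way, $g\hat V_B$ spans the same planes as $\hat V_{\tilde B}$ for some reflector $\tilde B$.

We now join two reflectors by the scatterer $g$. The \emph{levels} are the values of $\theta$ for which
\begin{equation}
\label{match}
 u=gV_A(\theta)v=\hat V_B(\theta)w
\end{equation}
has a non-zero solution. They are counted with the dimension of the solution space. Equivalently, the unitary matrix $S=BA_g$ has the eigenvalue 1.

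Since $-iS^*S'=Q_{A_g}+A_g^*Q_BA_g$ is positive definite, the analytic branches of the eigenphases of $S$ have positive derivatives in $\theta$. The levels therefore depend continuously on $g$. Their number $N$ in one period is the winding number of $\det S$, which does not depend on $g$. Moreover, the multiplicity of a level equals its order as a zero of
\begin{equation}
 D(g,\theta)=\det(RgV_A)=\det(I-S)\det C\ ,\qquad R=(-B,\ I)\ .
\end{equation}
We unfold the levels by $x_j=N\theta_j/2\pi$. For an elastic $F$, let $f(g)$ be the value of $\bar F$ on this spectrum, and let
\begin{equation}
 \bar f(g)=\int_K\int_K\rd k\,\rd\tilde k\ f(kg\tilde k)\ ,
\end{equation}
with normalised Haar measures. Both $f$ and $\bar f$ are bounded and continuous.

The Lie algebra ${\mathfrak g}$ of $G$ is the sum of a block diagonal, anti-Hermitian part ${\mathfrak k}$ and a block off-diagonal, Hermitian part ${\mathfrak p}$. These describe forward and backward scattering, respectively. Choose a basis $X_a$ adapted to this sum, with $\tr X_aX_b=\epsilon_a\delta_{ab}$, where $\epsilon_a=-1$ on ${\mathfrak k}$ and $\epsilon_a=1$ on ${\mathfrak p}$. For functions $p,q$ on $G$, let $\nabla_ap(g)$ be the derivative of $p(e^{tX_a}g)$ at $t=0$, and define
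\begin{equation}
 \Omega=\sum_a\epsilon_a\nabla_a^2\ ,\qquad
 \Gamma(p,q)=\sum_a\epsilon_a\,\nabla_ap\,\nabla_aq\ ,\qquad
 \Delta=\sum_{X_a\in{\mathfrak p}}\nabla_a^2\ .
\end{equation}
The tensor $\sum_a\epsilon_aX_a\otimes X_a$ is invariant under conjugation by $G$. Hence the Casimir operator $\Omega$ commutes with both left and right translations.

\begin{theorem}
\label{sub}
In either symmetry class, for any two reflectors and any elastic $F$, we have $\Delta\bar f\geq0$ in the sense of distributions.
\end{theorem}

By (\ref{smooth}) we may assume that $F$ is smooth. The proof has four steps.

\medskip\noindent
\emph{The secular determinant.} Where $D\neq0$, put $P=gV_A(RgV_A)^{-1}R$. This is the projection onto the plane of $gV_A$ along the plane of $\hat V_B$. Differentiation of the determinant gives
\begin{equation}
 \nabla_a\ln D=\tr(X_aP)\ ,\qquad
 \nabla_a^2\ln D=\tr(X_a^2P)-\tr(X_aPX_aP)\ .
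\end{equation}
Thus $\Gamma(\ln D,\ln D)$ and $\Omega\ln D$ depend only on $P$, and they are unchanged when $P$ is conjugated by an element of $G$. By transitivity on pairs of complementary planes, they are constants. There are therefore $c_1$ and $c_2$, independent of $g$ and $\theta$, such that
\begin{equation}
\label{secular}
 \Gamma(D,D)=c_1D^2\ ,\qquad \Omega D=c_2D\ ,\qquad \Gamma(D,D')=c_1DD'\ .
\end{equation}
The first two identities extend to the zeros of $D$ by continuity. The third is the $\theta$-derivative of the first.

\medskip\noindent
\emph{One level.} A simple level $\theta_j(g)$ is smooth in $g$, with $\nabla_a\theta_j=-\nabla_aD/D'$. Here and below, $D$ is differentiated at fixed $\theta$ and then evaluated at $\theta=\theta_j$. Since $D$ vanishes there, (\ref{secular}) gives $\Gamma(\theta_j,\theta_j)=0$ and $\Gamma(D',\theta_j)=0$. Applying $\Omega$ to the identity $D(g,\theta_j(g))=0$, we find
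\begin{equation}
 \Omega D+2\Gamma(D',\theta_j)+D''\,\Gamma(\theta_j,\theta_j)+D'\,\Omega\theta_j=0\ .
\end{equation}
The first three terms vanish and $D'\neq0$. Hence
\begin{equation}
\label{null}
 \Omega\theta_j=0\ ,\qquad\Gamma(\theta_j,\theta_j)=0\ .
\end{equation}

\noindent
\emph{Two levels.} At a simple level the solution of (\ref{match}) can be chosen smoothly in $g$. Normalise it by
\begin{equation}
\label{norm}
 v^*Q_Av+w^*Q_Bw=1\ ,
\end{equation}
and call it $u_j$. Differentiating (\ref{match}) along $e^{tX_a}g$ gives
\begin{equation}
 X_au_j+\dot\theta_j\,gV_A'v+gV_A\dot v=\dot\theta_j\,\hat V_B'w+\hat V_B\dot w\ .
\end{equation}
Multiply from the left by $u_j^*J$. By (\ref{flux}) the terms with $\dot v$ and $\dot w$ drop out, and (\ref{norm}) leaves $u_j^*JX_au_j+i\dot\theta_j=0$. In other words,
\begin{equation}
\label{first}
 \nabla_a\theta_j=\tr(X_aY_j)\ ,\qquad Y_j=iu_ju_j^*J\ .
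\end{equation}

The matrix $Y_j$ belongs to ${\mathfrak g}$. Indeed, $JY_j$ is anti-Hermitian. In the orthogonal class we can choose the phase of $u_j$ so that ${\cal T}u_j=u_j$. Then $Y_j$ maps each vector fixed by ${\cal T}$ to a real multiple of $u_j$, and so commutes with ${\cal T}$. We may therefore expand $Y_j=\sum_a\epsilon_a\tr(X_aY_j)X_a$, which gives
\begin{equation}
\label{cross}
 \Gamma(\theta_j,\theta_l)=\tr(Y_jY_l)=-|u_j^*Ju_l|^2\ .
\end{equation}
Combining (\ref{null}) and (\ref{cross}) with the chain rule, we obtain the central identity. Wherever all levels are simple,
\begin{equation}
\label{central}
 \Omega f=-\Bigl(\frac{N}{2\pi}\Bigr)^2
 \sum_{\substack{1\leq j,l\leq N\\ j\neq l}}|u_j^*Ju_l|^2\ \partial_j\partial_l\bar F\ .
\end{equation}
By (\ref{springs}), the right-hand side is non-negative.

\medskip\noindent
\emph{Degeneracies and averaging.} Let ${\cal Z}$ be the closed set of those $g$ for which some level is multiple. It is empty for $n=1$. For $n\geq2$ we show that it does not contribute to $\Omega f$.

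Fix a Riemannian metric on $G$ and a compact set which is invariant under left multiplication by $K$. Suppose that $g$ lies in this set and within distance $\varepsilon$ of ${\cal Z}$. Then, for one of $O(1/\varepsilon)$ equally spaced values of $\theta$, the matrix $S$ has two eigenvalues within $O(\varepsilon)$ of 1. Now replace $g$ by $kg$, with $k$ uniform in $K$. This replaces $A_g$ by $k_1A_gk_2^{-1}$ in the unitary class, and by $k_1A_gk_1^T$ in the orthogonal class, where $k_1$ and $k_2$ are independent Haar unitaries. At fixed $\theta$ the eigenvalues of $S$ then form the circular ensemble with $\beta=2$ or $\beta=1$. In both cases, the probability that two of them are within $O(\varepsilon)$ of 1 is $O(\varepsilon^3)$. Locally, the $\varepsilon$-neighbourhood of ${\cal Z}$ therefore has Haar measure $O(\varepsilon^2)$.

Take smooth cut-offs $0\leq\chi_\varepsilon\leq1$ which vanish near ${\cal Z}$, equal 1 outside its $\varepsilon$-neighbourhood, and have gradient $O(1/\varepsilon)$. Then $\chi_\varepsilon\to1$ and $\nabla_a\chi_\varepsilon\to0$ locally in $L^1$. The $u_j$ are uniformly bounded, by (\ref{norm}) and $|u_j|^2=2|w|^2$. Equations (\ref{first}) and (\ref{central}) then show that $\nabla_af$ and $\Omega f$ are bounded off ${\cal Z}$. For a test function $\varphi$ we have
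\begin{equation}
 \int f\,\nabla_a(\chi_\varepsilon\varphi)=-\int\chi_\varepsilon\varphi\,\nabla_af\ ,\qquad
 \int\Gamma(f,\chi_\varepsilon\varphi)=-\int\chi_\varepsilon\varphi\,\Omega f\ .
\end{equation}
Let $\varepsilon\to0$. The first relation identifies the distributional derivatives $\nabla_af$ with the pointwise ones. The second then shows that (\ref{central}) holds on all of $G$ as an identity of distributions.

Since $\Omega$ commutes with translations, it follows that $\Omega\bar f\geq0$. Finally, $\bar f$ is invariant under left multiplication by $K$, so $\nabla_a\bar f=0$ for $X_a\in{\mathfrak k}$. Thus $\Delta\bar f=\Omega\bar f\geq0$, and Theorem \ref{sub} is proved.

\section{Monotonicity in $\beta$ for Finite $N$}

Consider a closed chain of $M\geq2$ free segments separated by scatterers $g_1,\ldots,g_{M-1}$. With $Z(\theta)={\rm diag}(e^{i\theta}I,I)$, its levels are the values of $\theta$ for which
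\begin{equation}
\label{chain}
 Zg_{M-1}Z\cdots Zg_1Z\,V_I\,v=\hat V_U\,w
\end{equation}
has a non-zero solution. Here $U$ is a constant unitary matrix, symmetric in the orthogonal class.

We have $ZV_A=V_{e^{i\theta}A}$ and $Z^{-1}\hat V_B=e^{-i\theta}\hat V_{e^{i\theta}B}$. Multiplication by $e^{i\theta}$ adds $I$ to the time delay, and elements of $G$ preserve its positivity. Hence, if all scatterers but $g_k$ are fixed, (\ref{chain}) has the form (\ref{match}) with $g=g_k$ and two reflectors. Setting all $g_k$ equal to the identity shows that there are $N=nM$ levels.

Now take $n=1$ in the unitary class, so that $M=N$. A scatterer acts as
\begin{equation}
\label{moebius}
 A_g=e^{i\gamma}\,\frac{A-\bar\alpha}{1-\alpha A}\ ,\qquad|\alpha|<1\ .
\end{equation}
The number $\alpha$ labels the coset $Kg$. Averaging over $K$ on both sides makes $\gamma$ and $\arg\alpha$ independent and uniform. The coset space is the hyperbolic disc, on which $\Delta$ is a positive multiple of the invariant Laplacian $(1-|\alpha|^2)^2\partial_\alpha\partial_{\bar\alpha}$. By Theorem \ref{sub}, $\bar f$ is a continuous, rotation invariant, subharmonic function of $\alpha$. The maximum principle shows that it is non-decreasing in $|\alpha|$.

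Let $\Psi(r_1,\ldots,r_{N-1})$ be the mean of $F$ for the chain when $|\alpha_k|=r_k$ and all the phases $\gamma_k$, $\arg\alpha_k$, $\arg U$ are independent and uniform. By conditioning on $U$ and on all scatterers but one, we conclude that
\begin{equation}
\label{psi}
 \Psi\ \mbox{is non-decreasing in each}\ r_k\in[0,1)\ .
\end{equation}

By (\ref{moebius}), the levels of this chain are the solutions of $Ub_N(\theta)=1$, where
\begin{equation}
\label{szego}
 b_1=e^{i\theta}\ ,\qquad
 b_{k+1}=e^{i\theta}e^{i\gamma_k}\,\frac{b_k-\bar\alpha_k}{1-\alpha_kb_k}\ .
\end{equation}
When all $\gamma_k=0$, this is Szeg\H{o}'s recursion for $z\Phi_{k-1}(z)/\Phi_{k-1}^*(z)$ at $z=e^{i\theta}$. Here the $\Phi_k$ are the monic polynomials with Verblunsky coefficients $\alpha_1,\ldots,\alpha_{N-1},U$, and the levels are the zeros of $\Phi_N$.

We use the following theorem of Killip and Nenciu \cite{kn}. Let $0<\beta<\infty$ and let these coefficients be independent. Suppose that $U$ is uniform on the circle and that $\alpha_k$ has a density on the disc proportional to
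\begin{equation}
\label{kn}
 \bigl(1-|\alpha_k|^2\bigr)^{\beta(N-k)/2-1}\ .
\end{equation}
Then the zeros of $\Phi_N$ form the circular $\beta$-ensemble.

Independent phases $\gamma_k$ do not change this distribution. They are removed from (\ref{szego}) by multiplying $b_k$ by $e^{-i(\gamma_1+\cdots+\gamma_{k-1})}$, which only rotates the $\alpha_k$ and $U$.

Let $\xi_1,\ldots,\xi_{N-1}$ be independent and uniform on $(0,1)$. The moduli in (\ref{kn}) can be realised for all $\beta$ at once, and we obtain
\begin{equation}
 \langle F\rangle_{N\beta}={\mathbb E}\,\Psi\bigl(r_1(\beta),\ldots,r_{N-1}(\beta)\bigr)\ ,\qquad
 r_k(\beta)^2=1-\xi_k^{\,2/(\beta(N-k))}\ .
\end{equation}
Each $r_k(\beta)$ decreases with $\beta$. By (\ref{psi}), $\langle F\rangle_{N\beta}$ is non-increasing on $(0,\infty)$. The end points follow from the weak convergence of (\ref{density}) as $\beta\to0$ and $\beta\to\infty$.

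It remains to prove strictness. The function $\langle F\rangle_{N\beta}$ is a ratio of Laplace transforms, and hence analytic for $\beta>0$. If it is not strictly decreasing, it is constant on an interval and therefore everywhere. This gives $\langle F\rangle_{N0}=F(x^0)$. But $F$ is convex and $x^0$ is the barycentre of the simplex. Equality in Jensen's inequality for the uniform distribution forces $F$ to be affine. This completes the proof of Theorem \ref{main}.

\section{The Large-$N$ Limit}

As $N\to\infty$, the point set $\{x_j\}$ of the circular ensemble converges in distribution \cite{ks}. The limit is the Sine$_\beta$ process, here normalised to unit density. It coincides with the bulk limit of the Gaussian $\beta$-ensemble \cite{vv,nakano}. For $\beta=0$ the limit is the Poisson process, and for $\beta=\infty$ it is a uniformly shifted lattice. All these processes are stationary and almost surely unbounded in both directions.

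Let $F$ now be a continuous, translation invariant, submodular function on $\{x_0\leq\cdots\leq x_m\}$. Its mean per level is
\begin{equation}
\label{palm}
 \langle F\rangle_\beta={\mathbb E}\sum_j\rho(x_j)\,F(x_j,\ldots,x_{j+m})\ ,
\end{equation}
where $\rho$ is any continuous probability density of compact support.

\begin{theorem}
\label{sine}
Suppose that $F$ grows at most polynomially in $x_m-x_0$. Then $\langle F\rangle_\beta$ is non-increasing in $\beta\in[0,\infty]$. The same holds for ${\mathbb E}\,H(h_x(y_1),\ldots,h_x(y_m))$, if $H$ is as in {\rm(\ref{stair})} and grows at most polynomially. The variance of the nearest neighbour spacing, and the number variance $\Sigma_\beta^2(L)$ for each $L>0$, are strictly decreasing in $\beta$.
\end{theorem}

For finite $N$, rotation invariance identifies both expectations with means of elastic functions, so Theorem \ref{main} applies. Both random variables are continuous functions of the point configuration at almost every limiting configuration. To pass to the limit it is therefore sufficient to bound their second moments uniformly in $N$.

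Theorem \ref{main} supplies these bounds. By examples (a) and (b), the positive integer moments of $x_m-x_0$ and of ${\cal N}(L)$ are at most their values for $\beta=0$. These are moments of scaled beta and of binomial distributions, and they are bounded in $N$. This settles the counting statistics. For (\ref{palm}), write $\rho_j$ and $F_j$ for the two factors. H\"older's inequality gives
\begin{equation}
 {\mathbb E}\Bigl(\sum_j\rho_jF_j\Bigr)^2\leq
 \Bigl[{\mathbb E}\Bigl(\sum_j\rho_j\Bigr)^3\Bigr]^{1/2}
 \langle F^4\rangle_{N\beta}^{1/2}\ ,
\end{equation}
which is bounded for the same reason.

For strictness, recall that a non-negative random variable $Y$ satisfies
\begin{equation}
 {\mathbb E}\,Y^2=2\int_0^\infty\rd a\ {\mathbb E}(Y-a)_+\ .
\end{equation}
Let $Y$ be the spacing or ${\cal N}(L)$. Its mean does not depend on $\beta$. The integrand is continuous in $a$ and non-increasing in $\beta$. Equal variances at two values of $\beta$ would thus imply equal distributions of $Y$.

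For $0<\beta<\infty$ this is excluded by two known results. For the spacing, ${\mathbb E}(Y-a)_+$ is the probability that an interval of length $a$ is empty. Its logarithm is asymptotic to $-\beta\pi^2a^2/16$ as $a\to\infty$ \cite{vvgap}. For fixed $L$, the logarithm of the probability that ${\cal N}(L)\geq q$ is asymptotic to $-\frac12\beta q^2\ln q$ as $q\to\infty$ \cite{hv}. Strictness at the end points then follows from monotonicity. This proves Theorem \ref{sine}.

\section{A Disordered Wire}

Disorder provides a second way to soften a spectrum. In the isotropic model of Dorokhov, Mello, Pereyra and Kumar (DMPK), the transfer matrix of a disordered piece of wire performs Brownian motion \cite{beenakker,huffmann}. In the notation of section 3, it is the solution of the Stratonovich equation
\begin{equation}
\label{dmpk}
 \rd g(t)=\sum_{X_a\in{\mathfrak p}}X_a\,g(t)\circ\rd\eta_a(t)\ .
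\end{equation}
The $\eta_a$ are independent Brownian motions, and $g(0)$ is uniform in $K$ and independent of them. The parameter $t$ is proportional to the length of the piece divided by the mean free path.

We model a closed wire by the chain (\ref{chain}). The matrix $U$ is fixed, and the scatterers $g_k$ are independent and distributed as $g(t_k)$. If all $t_k=0$, they commute with $Z$, and the numbers $e^{iM\theta_j}=e^{2\pi ix_j/n}$ form the circular orthogonal or unitary ensemble of size $n$. The clean wire thus has exactly the unfolded levels of a random matrix.

\begin{theorem}
\label{wire}
In the orthogonal and unitary classes, for all $n\geq1$ and $M\geq2$, the mean of every elastic function of the levels of this wire is non-decreasing in each $t_k$. The same holds for a single piece $g(t)$ placed between any two fixed reflectors.
\end{theorem}

The first statement follows from the second by conditioning on the other scatterers. To prove the second, note that the distribution of $g(t)$ is invariant under right multiplication by $K$, because that of $g(0)$ is. It is also invariant under conjugation by $K$, which acts orthogonally on ${\mathfrak p}$. Hence ${\mathbb E}f(g(t))={\mathbb E}\bar f(g(t))$.

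Let $\sigma_\delta$ be a smooth approximate identity on $G$, and put
\begin{equation}
 f_\delta(g)=\int_G\rd\tilde g\ \sigma_\delta(\tilde g)\,\bar f(g\tilde g)\ .
\end{equation}
This function is smooth and bounded. The $\nabla_a$ commute with right translations, so Theorem \ref{sub} gives $\Delta f_\delta\geq0$. The generator of (\ref{dmpk}) is $\Delta/2$. By It\^o's formula, $f_\delta(g(t))$ is a bounded local submartingale, and its mean is therefore non-decreasing. Letting $\delta\to0$ proves Theorem \ref{wire}.

In particular, the number variance and the hole probability at every interval length, and all the spacing variances, are monotone in the disorder. No assumption is made about the ratio of the length of the wire to its localisation length.

\section{Discussion and Conclusions}

We have shown that the circular ensembles and the Sine$_\beta$ processes are ordered by their elastic statistics, and that the same order governs the isotropic disordered wire. Both results come from eqn.~(\ref{central}). Forward scattering leaves an isotropic ensemble unchanged, so its generator may be subtracted from that of backward scattering. The subtraction removes the drift and the diffusion of every individual level. What remains couples pairs of distinct levels with a definite sign, and its strength is the squared matrix element of the current through the contact.

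The results have definite limits. For the Gaussian ensembles they apply only in the bulk limit, and for the wire they use isotropy in an essential way. We have also not treated all convex statistics. In particular, we have proved monotonicity of the sums (\ref{modes}), but not of each $\omega_k$ separately.

The last question cannot be settled by varying one scatterer at a time. Take the chain with $n=1$ and even $N\geq4$. If $r_{N/2}\to1$ while the other $r_k$ vanish, the spectrum becomes two independent superposed lattices, and $\omega_{N/2}\to N/12$. If all $r_k\to1$, the levels become independent, and $\omega_{N/2}$ tends to the smaller value $N/(4(N+1))$. Thus (\ref{psi}) fails for a single normal mode. Whether every mode nevertheless stiffens along the particular family (\ref{kn}) is a question which we leave open.

\end{document}
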